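# Optimal Iteration Complexity of Convex Estimation with Gaussian Linear Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many multiplications by a data matrix are needed to minimize a separable convex loss plus a separable convex penalty. The matrix is i.i.d. Gaussian, and its dimensions grow proportionally while the number of iterations stays fixed. The costs are finite and pseudo-Lipschitz, and the state evolution (SE) equations of max-sum generalized approximate message passing (GAMP) are assumed to have a nondegenerate fixed point.

We give a scalar recursion that lower bounds the distance to the minimizer after $t$ iterations of any method. The bound allows unlimited computation and $o(n)$ simultaneous products per iteration, where $n$ is the number of variables. When the responses are independent of the matrix, a smoothed GAMP algorithm attains the bound exactly at every $t$. When they are generated from an unknown signal, the bound is attained up to a fixed number of extra iterations, provided an explicit rate $\lambda$ is below one. For the LASSO, the optimal rate is the number of selected variables divided by the number of measurements. For least absolute deviations with independent Gaussian responses, the optimal distance decays as $1/t$, with an explicit constant.

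## I. Introduction

Many estimators in signal processing and learning solve a convex program of the following kind. A vector $\mathbf x\in\mathbb R^n$, with known side information $\mathbf q$, is mixed by a matrix $\mathbf A\in\mathbb R^{m\times n}$ into $\mathbf z=\mathbf{Ax}$. A noisy channel turns $\mathbf z$ into responses $\mathbf y$. The estimate $\mathbf x^*$ minimizes
$$
J(\mathbf u)=\frac1m\Big[\sum_{j=1}^n f(u_j,q_j)+\sum_{i=1}^m \ell\big((\mathbf{Au})_i,y_i\big)\Big].\tag{1}
$$
In large problems, the cost of computing $\mathbf x^*$ is dominated by products with $\mathbf A$ and $\mathbf A^T$.

Rangan [1] introduced max-sum GAMP for this problem and described its iterates by SE equations when $\mathbf A$ is i.i.d. Gaussian. Much of the appeal of GAMP is its speed: it costs about as much per iteration as a proximal method and often needs few iterations. The SE analysis, however, does not say how many iterations are *necessary*, or whether a different method needs fewer.

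We answer these questions for i.i.d. Gaussian $\mathbf A$, as $n\to\infty$ with the number of iterations fixed. The results assume regular convex costs and a nondegenerate SE fixed point (Section IV-B).

- *A bound for every method.* After $t$ iterations, the mean squared distance to $\mathbf x^*$ is asymptotically at least a number $e_t$ given by a scalar recursion. The method's updates need not be linear, separable, continuous or efficient.
- *An algorithm that meets it.* If $\mathbf y$ is independent of $\mathbf A$, GAMP with constant step sizes and Gaussian-smoothed proximal maps has limiting error exactly $e_t$. For general $\mathbf y$, the error $e_{t-t_0}$ is achievable with $t_0$ independent of $t$, provided the rate $\lambda$ below is less than one.
- *Explicit rates.* The ratio $e_{t+1}/e_t$ tends to a product $\lambda\le1$ of scalar expectations. For the LASSO, $\lambda$ is the limit of $\|\mathbf x^*\|_0/m$. For least absolute deviations with independent Gaussian responses, $\lambda=1$ and $e_t\sim C/t^2$.

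We also show that the adaptive step sizes of [1] can make the SE oscillate forever on a LASSO problem.

### A. Prior Work

Approximate message passing was introduced in [2]. Its analysis [3], [4] rests on Bolthausen's conditioning method [5]. Convergence of its iterates to convex estimators is the basis of [6], [7] and of the treatment in [8]. We take from [5], [7] the device of starting the iteration at an SE fixed point. The recursion for $e_t$ is their recursion for the correlation between iterates, and $\lambda$ is the associated de Almeida–Thouless stability parameter. Our contribution is that this recursion bounds all algorithms and can be attained. Convergence of GAMP for other matrices is studied in [9].

Classical lower bounds for first-order methods concern worst-case instances [10], [11]. Sharp average-case results are available for quadratic objectives and polynomial iterations [12], [13]. Lower bounds against adaptive matrix-vector queries for quadratic problems appear in [14], [15]. These arguments use the spectrum or rotational invariance of a quadratic form, neither of which describes (1).

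The closest results are those of Celentano, Montanari and Wu [16] and Montanari and Wu [17]. They show that Bayesian message passing is the best Lipschitz first-order method for estimating the signal. A related optimality theorem for polynomial estimators is in [18]. Our target $\mathbf x^*$ is itself a function of $\mathbf A$, so the problem is nontrivial even when there is no signal.

To locate the minimizer we use Gordon's inequality [19], in the manner of [20], [21].

### B. Outline

Section II describes the problems and methods covered. Section III gives the algorithm, Section IV the main results, and Section V special cases. The main proofs are in the appendices.

## II. Examples and Applications

### A. Costs

Squared loss with $f=\mu|u|$ gives the LASSO. Absolute loss with $f=0$ gives least absolute deviations, which is a linear program. Logistic and hinge losses give classification problems. Taking $\mathbf x=0$ covers random convex programs whose coefficients $\mathbf q,\mathbf y$ are independent of $\mathbf A$.

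### B. Methods

A *$t$-iteration method* knows $f,\ell,\mathbf q,\mathbf y$ and the statistical model. In each iteration it:

1. chooses at most $k_n$ vectors and receives their products with $\mathbf A$;
2. chooses at most $k_n$ vectors and receives their products with $\mathbf A^T$.

Here $k_n/n\to0$. Each choice, and the final output $\widehat{\mathbf x}$, is an arbitrary measurable function of the information received so far and an independent random seed. The method is *informed* if it is also given $\mathbf x$ and $\mathbf z$.

This class includes accelerated proximal gradient, primal-dual, quasi-Newton and block Krylov methods, and GAMP with scalar variances. It does not include matrix factorizations or full sweeps of coordinate descent.

## III. Smoothed GAMP

Given step sizes $\tau_r,\tau_p>0$, the max-sum scalar functions of [1] are
$$
\begin{aligned}
g_{\rm in}(r,q)&=\arg\min_u\Big[f(u,q)+\frac{(u-r)^2}{2\tau_r}\Big],\\
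g_{\rm out}(p,y)&=\frac1{\tau_p}\Big(\arg\min_v\Big[\ell(v,y)+\frac{(v-p)^2}{2\tau_p}\Big]-p\Big).
\end{aligned}\tag{2}
$$
Throughout, $N$ and $N'$ denote fresh standard normal variables. Functions act componentwise, and a prime on a function is the derivative in its first argument. Write
$$
g^{[v]}(w,\cdot)=\mathbb E\,g(w+\sqrt v\,N,\cdot).
$$

**Algorithm 1 (Smoothed GAMP).** Set $\widehat{\mathbf x}(0)=g_{\rm in}^{[\xi]}(\alpha\mathbf x,\mathbf q)$ and $\mathbf s(-1)=0$. For $t=0,1,\dots$, compute:

1. *Output linear step:* $\mathbf p(t)=\mathbf A\widehat{\mathbf x}(t)-\tau_p\mathbf s(t-1)$.
2. *Output nonlinear step:* $\mathbf s(t)=g_{\rm out}^{[\beta e_t]}(\mathbf p(t),\mathbf y)$.
3. *Input linear step:* $\mathbf r(t)=\widehat{\mathbf x}(t)+\tau_r\mathbf A^T\mathbf s(t)$.
4. *Input nonlinear step:* $\widehat{\mathbf x}(t+1)=g_{\rm in}^{[v_t]}(\mathbf r(t),\mathbf q)$.

All constants are computed in advance from the scalar equations of the next section. The signal appears only in the initialization, and not at all when $\mathbf x=0$. Theorem 3 treats an unknown nonzero signal.

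## IV. Asymptotic Analysis

### A. Empirical Convergence

Inner products are normalized by length: $\langle\mathbf u,\mathbf v\rangle=d^{-1}\sum_i u_iv_i$ on $\mathbb R^d$. For random variables, $\langle U,V\rangle=\mathbb E[UV]$. Norms and distances refer to these inner products.

A tuple of vectors *converges empirically* if the empirical law of its components converges in probability in the 2-Wasserstein distance. We write $o(1)$ for a scalar or vector whose norm tends to zero in probability, and "w.h.p." for probability tending to one.

### B. Assumptions

**A1.** The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/m)$ and $n/m\to\beta\in(0,\infty)$. The pair $(\mathbf x,\mathbf q)$ is independent of $\mathbf A$, and $\mathbf y$ is conditionally independent of $\mathbf A$ given $(\mathbf x,\mathbf q,\mathbf z)$. The $q_j$ and $y_i$ lie in fixed closed subsets of Euclidean spaces. The pairs $(\mathbf x,\mathbf q)$ and $(\mathbf z,\mathbf y)$ converge empirically to $(X,Q)$ and $(Z,Y)$. Either $\rho:=\mathbb EX^2>0$, or $\mathbf x=0$.

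**A2.** The costs $f,\ell$ are real-valued and convex in their first argument. Jointly in both arguments, each satisfies
$$
|\varphi(a)-\varphi(b)|\le L(1+|a|+|b|)|a-b|.
$$

For the next two assumptions, define
$$
\begin{gathered}
R=\alpha X+\sqrt\xi N,\qquad \widehat X=g_{\rm in}(R,Q),\\
P=\kappa Z+\sqrt\beta\,\sigma N',\qquad S=g_{\rm out}(P,Y),\qquad \widehat Z=P+\tau_pS.
\end{gathered}
$$

**A3.** There are $\tau_r,\tau_p,\xi,\sigma\in(0,\infty)$ and $\alpha,\kappa\in\mathbb R$ such that
$$
\begin{aligned}
&\langle X,\widehat X\rangle=\kappa\rho,&&\|\widehat X-\kappa X\|=\sigma,&&\beta\tau_r\,\mathbb E g_{\rm in}'(R,Q)=\tau_p,\\
&\tau_r\langle Z,S\rangle=\beta\rho(\alpha-\kappa),&&\tau_r^2\|S\|^2=\xi,&&\tau_r\,\mathbb E g_{\rm out}'(P,Y)=-1.
\end{aligned}\tag{3}
$$
These are the fixed-point equations of the SE in [1], written without differentiating the channel.

**A4.** The function
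$$
\mathcal J(\theta,\nu)=\beta\,\mathbb E f(\theta\widehat X+\nu X,Q)+\mathbb E\,\ell(\theta\widehat Z+\nu Z,Y)
$$
has $(1,0)$ as its only minimizer.

When $\mathbf x=0$, set $\alpha=\kappa=\nu=0$ and omit all components along $\mathbf x$ or $X$. By a *nondegenerate fixed point* we mean A3 and A4. Lemma 1 shows that A4 is automatic if either cost is strictly convex.

### C. State Evolution Equations

For $v\in[0,\xi]$, split the noise in $R$ into two independent Gaussian parts, so that $R=R_0+\mathcal N(0,v)$. For $d\in[0,\sigma^2]$, likewise write $P=P_0+\mathcal N(0,\beta d)$. Set
$$
M_{\rm in}(v)=\mathbb E\operatorname{var}(\widehat X\mid X,Q,R_0),\qquad
M_{\rm out}(d)=\tau_r^2\,\mathbb E\operatorname{var}(S\mid Z,Y,P_0).
$$
Extend both functions as constants to the right of these intervals. With $\Phi=M_{\rm in}\circ M_{\rm out}$, define
$$
e_0=M_{\rm in}(\xi),\qquad v_t=M_{\rm out}(e_t),\qquad e_{t+1}=M_{\rm in}(v_t)=\Phi(e_t),\tag{4}
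$$
and
$$
\lambda=\beta\tau_r^2\;\mathbb E[g_{\rm in}'(R,Q)^2]\;\mathbb E[g_{\rm out}'(P,Y)^2].\tag{5}
$$

**Lemma 1.** Assume A1–A3.

(a) The functions $M_{\rm in}\le\sigma^2$ and $M_{\rm out}\le\xi$ are continuous, nondecreasing and concave, and vanish only at zero.

(b) We have $0<\lambda\le1$. If $f$ is strongly convex or $\ell'$ is Lipschitz, then $\lambda<1$.

(c) For $d>0$, we have $\Phi(d)\le\lambda d$ and $\Phi(d)<d$. Moreover, $e_t\downarrow0$ and $e_{t+1}/e_t\to\lambda$.

(d) The point $(1,0)$ minimizes $\mathcal J$. A4 holds if $f$ or $\ell$ is strictly convex in its first argument.

### D. Main Results

Under A1–A4, $J$ has a minimizer w.h.p., and the set of minimizers has diameter $o(1)$ (Appendix C). Let $\mathbf x^*$ be any minimizer.

**Theorem 1 (Lower bound).** Assume A1–A4 and fix $t\ge0$. Every $t$-iteration method, informed or not, satisfies
$$
\|\widehat{\mathbf x}-\mathbf x^*\|^2\ge e_t-o(1).
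$$

**Theorem 2 (Exact attainment).** Under A1–A4, Algorithm 1 satisfies
$$
\|\widehat{\mathbf x}(t)-\mathbf x^*\|^2=e_t+o(1)
$$
for every fixed $t$. It is therefore optimal among informed methods at every iteration. When $\mathbf x=0$, it needs no extra information.

**Theorem 3 (Unknown signal).** Assume A1–A4 and $\lambda<1$. There is a constant $t_0$ with the following property. For every $t\ge t_0$, some uninformed $t$-iteration method, with $k_n=1$ and componentwise updates, achieves
$$
\|\widehat{\mathbf x}-\mathbf x^*\|^2\le e_{t-t_0}+o(1).
$$

Let $t(\varepsilon)$ be the least number of iterations with which an uninformed method can reach squared error $\varepsilon+o(1)$. When $\lambda<1$, Theorems 1 and 3 give
$$
t(\varepsilon)=\min\{t:e_t\le\varepsilon\}+O(1)\sim\frac{\log(1/\varepsilon)}{\log(1/\lambda)}\qquad(\varepsilon\to0).\tag{6}
$$

The reason for the lower bound is as follows. Suppose that $\mathbf x^*$ is at squared distance $d$ from the span of the vectors multiplied by $\mathbf A$. Then the input to $g_{\rm out}$ at the optimum contains Gaussian noise of variance $\beta d$ that the method has not seen. This leaves an error $M_{\rm out}(d)$ in the scaled dual solution, which in turn leaves an error $\Phi(d)$ in the primal solution.

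## V. Special Cases

### A. Least Squares

Let $\mathbf x=0$, $f=0$, $\ell=(y-v)^2/2$, $\mathbb EY^2=1$ and $\beta<1$. Then (3) holds with $\sigma^2=\xi=\tau_r=1/(1-\beta)$ and $\tau_p=\beta\tau_r$. Here $M_{\rm in}(v)=v$ and $M_{\rm out}(d)=\beta d$, so
$$
e_t=\frac{\beta^t}{1-\beta}.
$$
Algorithm 1 is a momentum method, and we recover the Marchenko–Pastur rate of [12].

### B. LASSO

Let $\rho>0$, let $\mathbf y=\mathbf z+\mathbf w$ with independent i.i.d. Gaussian noise of variance $\tau_w>0$, and take $\ell=(y-v)^2/2$ and $f=\mu|u|$ with $\mu>0$. By [6, Section 1], there are $\xi,\tau_r>0$ such that
$$
\xi=\tau_w+\beta\,\mathbb E(\widehat X-X)^2,\qquad 1/\tau_r=1-\beta\Pr(\widehat X\ne0),
$$
where $\widehat X$ is $X+\sqrt\xi N$ soft-thresholded at $\mu\tau_r$. This gives (3) with $\alpha=1$ and $\tau_p=\tau_r-1$. A4 holds because the loss is strictly convex.

**Corollary 1.** For this LASSO problem, under A1,
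$$
\lambda=\beta\Pr(\widehat X\neq0)<1,\qquad t(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\lambda)}+O(1).
$$

*Proof.* The value of $\lambda$ follows from (5), and $M_{\rm out}(d)=\beta d$. Two conditionally independent copies of $R$ given $(X,Q,R_0)$ lie on opposite sides of a threshold with probability $O(\sqrt v)$. By (8) below, $e_{t+1}=\lambda e_t(1-O(\sqrt{e_t}))$. Hence $e_t/\lambda^t$ has a positive limit, and (6) applies. ∎

The number $\beta\Pr(\widehat X\ne0)$ is the limit of $\|\mathbf x^*\|_0/m$ [21]. If the LASSO selects one variable per ten measurements, the best method eventually gains 10 dB per iteration.

### C. Linear Programming

Let $\mathbf x=0$, $f=0$, $\ell=|y-v|$, $Y\sim\mathcal N(0,1)$ and $\beta<1$. Let $\phi$ be the standard normal density, and define $h,\chi,\omega>0$ by
$$
\Pr(|N|<h)=\beta,\qquad \chi=\mathbb E\min(N^2,h^2),\qquad \omega^2=\frac{\beta}{\beta-\chi}.
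$$
Here $\beta-\chi=2h[\phi(h)-h\Pr(N>h)]>0$.

**Corollary 2.** For this problem, under A1, the optimal limiting squared error after $t$ iterations is $e_t$, and
$$
e_t\sim\frac{9\pi\beta\omega^2}{4\phi(h)^2\,t^2}\qquad(t\to\infty).
$$

*Proof.* The function $\tau_pg_{\rm out}(p,y)$ clips $y-p$ to $[-\tau_p,\tau_p]$. Substitution verifies (3) with $\tau_p=\omega h$, $\tau_r=\tau_p/\beta$ and $\sigma^2=\xi=\omega^2\chi/\beta^2$. In particular, $D=Y-P\sim\mathcal N(0,\omega^2)$.

On $\{|D|<\tau_p\}$ we have $|S|<1$ and $\widehat Z=Y\ne0$ almost surely. The subgradient inequality used in Lemma 1(d) is therefore strict there for $\theta\ne1$. Thus A4 holds, and Theorems 1 and 2 apply.

We have $\Phi=M_{\rm out}$. By the output version of (8),
$$
\Phi'(d)=\beta^{-1}\Pr(|D|<\tau_p,\ |\widetilde D|<\tau_p),
$$
where $D,\widetilde D$ are jointly Gaussian with the same law and $\mathbb E(D-\widetilde D)^2=2\beta d$. As $d\to0$, each of the points $\pm\tau_p$ separates them with probability asymptotic to $(\phi(h)/\omega)\cdot2\sqrt{\beta d/\pi}$. Integration gives
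$$
d-\Phi(d)\sim c\,d^{3/2},\qquad c=\frac{4\phi(h)}{3\omega\sqrt{\pi\beta}}.
$$
Hence $e_{t+1}^{-1/2}-e_t^{-1/2}\to c/2$, which gives the result. ∎

### D. Adaptive Step Sizes

The original max-sum GAMP updates its step sizes at every iteration, and this can prevent convergence. Take $\mathbf x=0$, $\mathbb EY^2=1$, squared loss and $f=|u|$. From the zero initialization, its SE equations [1, Section VI-C] start at $(\xi_0,\tau_0)=(1,1)$ and read
$$
\xi_{t+1}=1+\beta\,\mathbb E\big(\sqrt{\xi_t}|N|-\tau_t\big)_+^2,\qquad
\tau_{t+1}=1+\beta\tau_t\Pr\big(\sqrt{\xi_t}|N|>\tau_t\big).
$$
If $(\xi_t,\tau_t)\in[1,2]^2$, then $\xi_{t+1},\tau_{t+1}\le1+2\beta$ and $\tau_{t+1}\ge\beta\Pr(|N|>2)$. For large $\beta$, the next threshold is therefore at least a constant times $\sqrt\beta$ standard deviations. Gaussian tail bounds then return $(\xi_{t+2},\tau_{t+2})$ to $[1,2]^2$.

So, for all large $\beta$, the limiting squared norm $(\xi_t-1)/\beta$ of the iterate oscillates. It is at most $1/\beta$ for even $t$ and at least $\mathbb E(|N|-2)_+^2$ for odd $t$.

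## Conclusions and Future Work

Under A1–A4, the recursion (4) limits every method based on matrix-vector products. It gives the exact optimum when the responses are independent of the matrix. For an unknown signal and $\lambda<1$, it gives the optimal iteration count up to an additive constant.

We have not determined that constant, nor proved a matching upper bound for an unknown signal when $\lambda=1$. Our algorithms also use constants computed from the limiting model. It would be useful to learn these from data, and to let the number of iterations grow with $n$.

## Appendix A: Proof of Lemma 1

Expand $\widehat X$ in Hermite polynomials of $N$, conditionally on $(X,Q)$. This gives
$$
M_{\rm in}(v)=\sum_{k\ge1}c_k\big[1-(1-v/\xi)^k\big],\qquad c_k\ge0.\tag{7}
$$
Let $\widetilde R$ be a conditionally independent copy of $R$ given $(X,Q,R_0)$. Differentiating (7) yields
$$
M_{\rm in}'(v)=\mathbb E[g_{\rm in}'(R,Q)\,g_{\rm in}'(\widetilde R,Q)].\tag{8}
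$$
The same formulas hold for $M_{\rm out}$, with a factor $\beta\tau_r^2$ in (8). The derivatives at zero are positive by (3). The upper bounds in (a) also follow from (3). This proves (a) and shows that $\Phi'(0)=\lambda$.

Proximal maps are nondecreasing and 1-Lipschitz. Hence $a=g_{\rm in}'(R,Q)$ and $b=-\tau_pg_{\rm out}'(P,Y)$ lie in $[0,1]$. By (3),
$$
\lambda=\frac{\mathbb Ea^2}{\mathbb Ea}\cdot\frac{\mathbb Eb^2}{\mathbb Eb}.
$$
Strong convexity of $f$ gives $a<1$, and a Lipschitz $\ell'$ gives $b<1$. This proves (b).

Concavity gives $\Phi(d)\le\lambda d$. Suppose $\lambda=1$, so that $b\in\{0,1\}$ almost surely. If $M_{\rm out}$ were linear on $[0,\sigma^2]$, then $g_{\rm out}(\cdot,Y)$ would be affine, with slope $-1/\tau_p$ on an event of positive probability. The proximal map of $\ell(\cdot,Y)$ would then be constant. This is impossible, since the proximal map of a finite convex function is onto. So $M_{\rm out}$ is strictly concave there, and $\Phi(d)<d$. The remaining statements in (c) follow.

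Finally, (3) and Gaussian integration by parts give
$$
\beta\langle R-\widehat X,X\rangle=\tau_r\langle S,Z\rangle,\qquad
\beta\langle R-\widehat X,\widehat X\rangle=\tau_r\langle S,\widehat Z\rangle.\tag{9}
$$
By (2),
$$
(R-\widehat X)/\tau_r\in\partial f(\widehat X,Q),\qquad -S\in\partial\ell(\widehat Z,Y).\tag{10}
$$
The corresponding subgradient inequalities and (9) give $\mathcal J(\theta,\nu)\ge\mathcal J(1,0)$.

If $f$ is strictly convex, equality forces $(\theta-1)\widehat X+\nu X=0$. If $\ell$ is strictly convex, it forces $(\theta-1)\widehat Z+\nu Z=0$. But $\widehat X$ is not a multiple of $X$, since $\sigma>0$. Also $\widehat Z$ is not a function of $(Z,Y)$, since the proximal map is continuous and nonconstant. In both cases $(\theta,\nu)=(1,0)$. ∎

## Appendix B: State Evolution for General Iterations

The operator norm of $\mathbf A$ is bounded by a constant w.h.p. We replace $n/m$ by $\beta$ wherever this changes only an $o(1)$ term.

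### A. Conditioning

Consider any stage of an informed method. Let $\mathcal F$ be the information available at that stage. Let $\mathcal U$ be the span of $\mathbf x$ and the vectors multiplied by $\mathbf A$, and $\mathcal V$ the span of the vectors multiplied by $\mathbf A^T$. Both have dimension $o(n)$. With $\Pi$ denoting orthogonal projection, write
$$
\mathbf A=\mathbf B+\Pi_{\mathcal V}^\perp\mathbf A\Pi_{\mathcal U}^\perp.
$$
The matrix $\mathbf B$ is $\mathcal F$-measurable and has rank $o(n)$. Given $\mathcal F$, the second term is distributed as $\Pi_{\mathcal V}^\perp\widetilde{\mathbf A}\Pi_{\mathcal U}^\perp$, where $\widetilde{\mathbf A}$ is an independent copy of $\mathbf A$. This holds initially by A1. Each further product preserves it, because orthogonal components of a Gaussian matrix are independent [3], [5].

Now reveal a bounded number of further adaptive products. Let $\mathbf u_l\perp\mathcal U$ and $\mathbf v_l\perp\mathcal V$ be the orthonormal vectors obtained from these queries by Gram–Schmidt. If a query adds no new direction, use any new direction instead.

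**Lemma 2.** On an enlarged probability space there are independent standard Gaussian vectors $\boldsymbol\zeta_l\in\mathbb R^m$ and $\boldsymbol\gamma_l\in\mathbb R^n$, independent of $\mathcal F$, such that
$$
\begin{aligned}
\mathbf{Au}&=\mathbf{Bu}+\sqrt\beta\sum_l\langle\mathbf u_l,\mathbf u\rangle\boldsymbol\zeta_l+\beta\sum_l\langle\boldsymbol\gamma_l,\mathbf u\rangle\mathbf v_l+o(1),\\
\mathbf A^T\mathbf s&=\mathbf B^T\mathbf s+\sum_l\langle\mathbf v_l,\mathbf s\rangle\boldsymbol\gamma_l+\beta^{-1/2}\sum_l\langle\boldsymbol\zeta_l,\mathbf s\rangle\mathbf u_l+o(1).
\end{aligned}\tag{11}
$$
The errors are uniform over bounded $\mathbf u\in\mathcal U+\operatorname{span}(\mathbf u_l)$ and bounded $\mathbf s\in\mathcal V+\operatorname{span}(\mathbf v_l)$.

*Proof.* When $\mathbf u_l$ is queried, the part of $\mathbf{Au}_l$ orthogonal to $\mathcal V$ and the earlier $\mathbf v_j$ is a projected Gaussian vector. Complete it with independent noise to $\sqrt\beta\boldsymbol\zeta_l$, which is independent of the past. Define $\boldsymbol\gamma_l$ from $\mathbf A^T\mathbf v_l$ in the same way. The completions have norm $o(1)$, since they lie in previously determined subspaces of dimension $o(n)$.

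For an earlier $\mathbf v_j$, we have
$$
\langle\mathbf v_j,\mathbf{Au}_l\rangle=\beta\langle\mathbf A^T\mathbf v_j,\mathbf u_l\rangle=\beta\langle\boldsymbol\gamma_j,\mathbf u_l\rangle.
$$
For a later $\mathbf v_j$, independence gives $\langle\boldsymbol\gamma_j,\mathbf u_l\rangle=o(1)$. This proves the first formula for $\mathbf u=\mathbf u_l$. On $\mathcal U$ it follows from $\mathbf{Au}=\mathbf{Bu}$ and $\Pi_{\mathcal U}\boldsymbol\gamma_j=o(1)$. The second formula is symmetric. ∎

### B. The Limit Model

Call a continuous function $\varphi(w,q)$ *admissible* if it is Lipschitz in $w\in\mathbb R^d$, uniformly in $q$, and $|\varphi(0,q)|\le C(1+|q|)$. Use the same definition with $y$ in place of $q$. By A2, the functions (2) and their smoothings are admissible.

A *program* starts from $\mathbf x$, $\mathbf z$ and an independent standard Gaussian vector $\boldsymbol\gamma_0\in\mathbb R^n$. It performs a fixed finite sequence of products with $\mathbf A$ or $\mathbf A^T$ and componentwise admissible maps.

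Let $H_{\rm in}$ be the $L^2$ space of $(X,Q)$ and independent standard normals $\Gamma_0,\Gamma_1,\dots$. Let $H_{\rm out}$ be the $L^2$ space of $(Z,Y)$ and independent standard normals $\Xi_1,\Xi_2,\dots$. Define two bounded linear maps:

- $W_{\rm in}:H_{\rm out}\to H_{\rm in}$ sends an orthonormal basis to $\Gamma_1,\Gamma_2,\dots$.
- $W_{\rm out}:H_{\rm in}\to H_{\rm out}$ sends $X$ to $Z$, and an orthonormal basis of $X^\perp$ to $\sqrt\beta\,\Xi_1,\sqrt\beta\,\Xi_2,\dots$.

Run a program in these spaces by replacing $\mathbf x,\mathbf z,\boldsymbol\gamma_0$ with $X,Z,\Gamma_0$, and the two matrices with
$$
\mathsf A=W_{\rm out}+\beta W_{\rm in}^*,\qquad \mathsf A^T=W_{\rm in}+\beta^{-1}W_{\rm out}^*.
$$

By simultaneous induction, every input variable $U$ of the program is a function of $X,Q,\Gamma_0$ and the $W_{\rm in}S_i$, where the $S_i$ are the variables previously multiplied by $\mathsf A^T$. Every output variable $V$ is a function of $Z,Y$ and the $W_{\rm out}U_i$, where the $U_i$ are those previously multiplied by $\mathsf A$. The induction closes because Gaussian independence then gives
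$$
W_{\rm in}^*U\in\operatorname{span}(S_i),\qquad W_{\rm out}^*V\in\operatorname{span}(X,U_i).\tag{12}
$$

The next lemma is a form of the known SE theorem [3], [4], [22]. We include a proof under our hypotheses.

**Lemma 3.** The input vectors of a program, jointly with $\mathbf q$, converge empirically to their counterparts in $H_{\rm in}$. The same holds for the output vectors, jointly with $\mathbf y$.

*Proof.* First suppose that, in the model, each multiplied variable lies outside the span of the earlier ones on its side, counting $X$ as already multiplied. The Gram–Schmidt coefficients then converge. We show by induction that the program vectors converge jointly with $\mathbf u_l,\mathbf v_l,\boldsymbol\gamma_l,\boldsymbol\zeta_l$, whose limits are $U_l,V_l,W_{\rm in}V_l,W_{\rm out}U_l/\sqrt\beta$.

Admissible maps preserve empirical convergence. Each new Gaussian vector is independent of the earlier vectors, and its proposed limit is independent of the earlier limits on its side. Finally, apply (11) from the initial stage, where $\mathbf{Bu}=\langle\mathbf x,\mathbf u\rangle\mathbf z/\|\mathbf x\|^2$. By (12), the limits of the products are given by $\mathsf A$ and $\mathsf A^T$.

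In general, replace each product whose argument lies in that span by the corresponding linear combination of earlier products. The modified program has the same model variables and is covered by the first case. Its vectors differ from the original ones by $o(1)$, by induction, Lipschitz continuity and the bound on $\mathbf A$. ∎

We will use two consequences of Gaussian integration by parts and (3).

First, let $\langle U,X\rangle=\kappa\rho$ and $V=\varphi(W_{\rm out}U,Y)$. If $\mathbb E\varphi'=-1/\tau_r$ and $\langle Z,V\rangle=\langle Z,S\rangle$, then
$$
\tau_r\beta^{-1}W_{\rm out}^*V=-(U-\kappa X)+(\alpha-\kappa)X,
$$
and so
$$
U+\tau_r\mathsf A^TV=\alpha X+\tau_rW_{\rm in}V.\tag{13}
$$

Second, let $U=\varphi(\alpha X+\tau_rW_{\rm in}V,Q)$ with $\beta\tau_r\mathbb E\varphi'=\tau_p$. Then $\beta W_{\rm in}^*U=\tau_pV$, and so
$$
\mathsf AU-\tau_pV=W_{\rm out}U.\tag{14}
$$

### C. Stationary GAMP

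The following program is used only in the proofs. Start from $\mathbf x^0=\kappa\mathbf x+\sigma\boldsymbol\gamma_0$ and $\mathbf s^{-1}=0$, and set
$$
\begin{aligned}
\mathbf p^k&=\mathbf{Ax}^k-\tau_p\mathbf s^{k-1},&\mathbf s^k&=g_{\rm out}(\mathbf p^k,\mathbf y),\\
\mathbf r^k&=\mathbf x^k+\tau_r\mathbf A^T\mathbf s^k,&\mathbf x^{k+1}&=g_{\rm in}(\mathbf r^k,\mathbf q).
\end{aligned}\tag{15}
$$
In $H_{\rm in}$, define a closed set and a globally Lipschitz map by
$$
\begin{gathered}
\mathcal M=\{U:\langle U,X\rangle=\kappa\rho,\ \|U\|=\|\widehat X\|\},\\
TU=g_{\rm in}\big(U+\tau_r\mathsf A^Tg_{\rm out}(W_{\rm out}U,Y),\,Q\big).
\end{gathered}
$$
For $U\in\mathcal M$, the triple $(Z,Y,W_{\rm out}U)$ has the law of $(Z,Y,P)$. By (3) and (13), $T$ maps $\mathcal M$ into itself. By (14), the limits of (15) satisfy $X^{k+1}=TX^k$. In particular, for every $k$, empirically,
$$
(\mathbf z,\mathbf y,\mathbf p^k)\to(Z,Y,P),\qquad(\mathbf x,\mathbf q,\mathbf r^k)\to(X,Q,R).\tag{16}
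$$

Let $U,\widetilde U\in\mathcal M$ satisfy $\|U-\widetilde U\|^2=2d\le2\sigma^2$. Their images under $W_{\rm out}$ are distributed as two conditionally independent copies of $P$ given $(Z,Y,P_0)$. By (13), the two arguments of $g_{\rm in}$ are then such copies of $R$, with $v=M_{\rm out}(d)$. Therefore
$$
\|TU-T\widetilde U\|^2=2\Phi(d).\tag{17}
$$
For $j\ge1$, $X^j$ is independent of $\Gamma_0$, so $\|X^j-X^0\|^2=2\sigma^2$. Thus $\|X^{k+j}-X^k\|^2=2\Phi^k(\sigma^2)$, which tends to zero as $k\to\infty$. Hence $X^k$ converges to a fixed point $X^*\in\mathcal M$ of $T$.

## Appendix C: Locating the Minimizer

**Lemma 4.** For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for all large $k$, w.h.p.
$$
J(\mathbf u)\ge J(\mathbf x^k)+\delta\quad\text{whenever }\|\mathbf u-\mathbf x^k\|=\varepsilon.
$$

By convexity, minimizers then exist and all lie within $\varepsilon$ of $\mathbf x^k$. Combining this with Lemma 3, every input vector $\mathbf u$ of a program, with limit $U$, satisfies
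$$
\|\mathbf u-\mathbf x^*\|=\|U-X^*\|+o(1).\tag{18}
$$

We use Gordon's inequality in the following form [19], [20]. Let $a$ and $\mathbf s$ range over compact sets, let $\psi(a,\mathbf s)$ and $\mathbf w(a)$ be continuous, and let $\mathbf G,\boldsymbol\zeta,\boldsymbol\gamma$ have independent standard normal entries. With $|\cdot|$ the unnormalized Euclidean norm,
$$
\Pr\Big(\min_a\max_{\mathbf s}[\psi-\mathbf s^T\mathbf{Gw}]<c\Big)\le
2\Pr\Big(\min_a\max_{\mathbf s}\big[\psi-|\mathbf w|\boldsymbol\zeta^T\mathbf s-|\mathbf s|\boldsymbol\gamma^T\mathbf w\big]\le c\Big).
$$

*Proof of Lemma 4.* Put $J_*=\mathcal J(1,0)$, $b=\|S\|$ and $\eta=\varepsilon^2/9$. We first show that, for some $\delta>0$, w.h.p. $J\ge J_*+2\delta$ on
$$
\mathcal K=\big\{\mathbf u:\ \|\mathbf u\|\le\|\widehat X\|+2,\ \ \big|\|\mathbf u\|^2-\|\widehat X\|^2\big|\ge\eta\big\}.
$$

Write $J(\mathbf u,\mathbf v)$ for (1) with $\mathbf{Au}$ replaced by $\mathbf v$. For a large constant $C$, w.h.p.
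$$
\min_{\mathcal K}J\ge\min_{\mathbf u\in\mathcal K,\ \|\mathbf v\|\le C}\ \max_{\|\mathbf s\|\le2b}\big[J(\mathbf u,\mathbf v)+\langle\mathbf s,\mathbf v-\mathbf{Au}\rangle\big].
$$
Condition on $(\mathbf x,\mathbf q,\mathbf z,\mathbf y)$ and write $\mathbf u=\kappa'\mathbf x+\mathbf u^\perp$ with $\mathbf u^\perp\perp\mathbf x$. Then $\mathbf{Au}=\kappa'\mathbf z+\mathbf{Gu}^\perp/\sqrt m$. By Gordon's inequality, it suffices to bound from below
$$
F=J(\mathbf u,\mathbf v)+b(\Delta+|\Delta|),
$$
where
$$
\Delta=\|\mathbf d\|-\beta\langle\boldsymbol\gamma,\mathbf u^\perp\rangle,\qquad
\mathbf d=\mathbf v-\kappa'\mathbf z-\sqrt\beta\,\|\mathbf u^\perp\|\boldsymbol\zeta.
$$

Define $\bar{\mathbf r},\bar{\mathbf x},\bar{\mathbf s},\bar{\mathbf z}$ componentwise by the formulas for $R,\widehat X,S,\widehat Z$, with $\boldsymbol\gamma,\boldsymbol\zeta$ in place of $N,N'$. By (9) and (10), uniformly in $(\mathbf u,\mathbf v)$,
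$$
J(\mathbf u,\mathbf v)\ge J_*+\frac\beta{\tau_r}\langle\bar{\mathbf r}-\bar{\mathbf x},\mathbf u\rangle-\langle\bar{\mathbf s},\mathbf v\rangle-o(1).
$$
The terms in $\kappa'$ cancel by (9). Also $\sqrt\xi=\tau_rb$ and $\langle\bar{\mathbf s},\boldsymbol\zeta\rangle=-\sqrt\beta\sigma/\tau_r+o(1)$. Hence
$$
F\ge J_*+\frac\beta{\tau_r}\Big[\sigma\|\mathbf u^\perp\|-\langle\bar{\mathbf x}-\kappa\mathbf x,\mathbf u^\perp\rangle\Big]+\Big[b\|\mathbf d\|-\langle\bar{\mathbf s},\mathbf d\rangle\Big]+b|\Delta|-o(1).
$$
Both brackets are at least $-o(1)$, by Cauchy–Schwarz.

Suppose $F\le J_*+2\delta$. Then both brackets and $|\Delta|$ are $O(\delta)+o(1)$. Put $\theta=\|\mathbf u^\perp\|/\sigma$ and $\nu=\kappa'-\theta\kappa$, which are bounded. Write $\approx$ for equality up to $O(\sqrt\delta)+o(1)$.

Near-equality in Cauchy–Schwarz gives $\mathbf u^\perp\approx\theta(\bar{\mathbf x}-\kappa\mathbf x)$ and $\mathbf d\approx(\|\mathbf d\|/b)\bar{\mathbf s}$. Since $\beta\langle\boldsymbol\gamma,\bar{\mathbf x}\rangle\to\tau_pb$, the bound on $\Delta$ gives $\|\mathbf d\|\approx\theta\tau_pb$. Therefore
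$$
\mathbf u\approx\theta\bar{\mathbf x}+\nu\mathbf x,\qquad\mathbf v\approx\theta\bar{\mathbf z}+\nu\mathbf z.
$$
By A2, $\mathcal J(\theta,\nu)\approx J(\mathbf u,\mathbf v)\le F\le J_*+2\delta$. By A4 and compactness, taking $\delta$ small forces $(\theta,\nu)$ arbitrarily close to $(1,0)$. This contradicts $\mathbf u\in\mathcal K$ and proves the claim.

Next, $\mathbf{Ax}^k=\mathbf p^k+\tau_p\mathbf s^{k-1}$, and the limits of $\mathbf s^k$ form a Cauchy sequence. So for large $k$, w.h.p. $J(\mathbf x^k)<J_*+\delta$. Suppose that $\|\mathbf u-\mathbf x^k\|=\varepsilon$ and $J(\mathbf u)<J(\mathbf x^k)+\delta$. Then $\mathbf u$, $\mathbf x^k$ and their midpoint $\mathbf w$ all have objective below $J_*+2\delta$. Their squared norms are thus within $\eta$ of $\|\widehat X\|^2$, and
$$
\varepsilon^2=2\|\mathbf u\|^2+2\|\mathbf x^k\|^2-4\|\mathbf w\|^2\le8\eta<\varepsilon^2,
$$
a contradiction. ∎

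## Appendix D: Proof of Theorem 1

The vectors computed by a general method need not converge empirically. The next lemma avoids this difficulty. The law of $\mathbf p^k$ is known from (16), so removing its unseen Gaussian part determines the law of the remainder.

**Lemma 5.** Let $(\mathbf z,\mathbf y)$ and a subspace $\mathcal C\subset\mathbb R^m$ of dimension $o(n)$ be $\mathcal F$-measurable. Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_K$ be independent standard Gaussian vectors, independent of $\mathcal F$. Suppose that
$$
\mathbf p=\mathbf c+\sum_l\theta_l\boldsymbol\zeta_l+o(1),\qquad\mathbf c\in\mathcal C,\qquad|\theta|^2\le\beta\sigma^2+o(1),
$$
where $\mathbf c$ and $\theta$ may depend on all the randomness. Suppose also that $(\mathbf z,\mathbf y,\mathbf p)\to(Z,Y,P)$ empirically. Then $\mathbf s=g_{\rm out}(\mathbf p,\mathbf y)$ satisfies
$$
\langle\boldsymbol\zeta_l,\mathbf s\rangle=-\theta_l/\tau_r+o(1),\qquad
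\tau_r^2\operatorname{dist}(\mathbf s,\mathcal C)^2\ge M_{\rm out}(|\theta|^2/\beta)-o(1).
$$

The same holds at the input. Suppose that $\mathbf r=\mathbf c+\sum_l\theta_l\boldsymbol\gamma_l+o(1)$, that $|\theta|^2\le\xi+o(1)$, and that $(\mathbf x,\mathbf q,\mathbf r)\to(X,Q,R)$. Then $\mathbf u=g_{\rm in}(\mathbf r,\mathbf q)$ satisfies
$$
\langle\boldsymbol\gamma_l,\mathbf u\rangle=\frac{\theta_l\tau_p}{\beta\tau_r}+o(1),\qquad
\operatorname{dist}(\mathbf u,\mathcal C)^2\ge M_{\rm in}(|\theta|^2)-o(1).
$$

*Proof.* We treat the output; the input is identical. Put $\mathbf w=\mathbf c+\sum_l\theta_l\boldsymbol\zeta_l$, and let $\mathbb E_N$ average over $N$ only.

*Uniform laws of large numbers.* Let $\varphi$ be admissible, and let $\psi$ be bounded and uniformly Lipschitz in its first argument. Uniformly over bounded $\mathbf c,\mathbf c'\in\mathcal C$ and bounded $\theta$,
$$
\|\varphi(\mathbf w,\mathbf y)-\mathbf c'\|^2=\frac1m\sum_i\mathbb E_N\big[\varphi(c_i+|\theta|N,y_i)-c_i'\big]^2+o(1),\tag{19}
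$$
$$
\frac1m\sum_i\psi(w_i,z_i,y_i)=\frac1m\sum_i\mathbb E_N\,\psi(c_i+|\theta|N,z_i,y_i)+o(1).\tag{20}
$$
If $\varphi$ is also continuously differentiable in its first argument, then
$$
\langle\boldsymbol\zeta_l,\varphi(\mathbf w,\mathbf y)\rangle=\frac{\theta_l}m\sum_i\mathbb E_N\,\varphi'(c_i+|\theta|N,y_i)+o(1).\tag{21}
$$

To see this, condition on $\mathcal F$ and fix $(\mathbf c,\mathbf c',\theta)$. The left side of (20) and the norms $\|\varphi(\mathbf w,\mathbf y)-\mathbf c'\|$ and $\|\varphi(\mathbf w,\mathbf y)\pm\boldsymbol\zeta_l\|$ are $O(m^{-1/2})$-Lipschitz functions of the Gaussian entries. They therefore have variance $O(1/m)$, and any fixed deviation from the mean has exponentially small probability.

These quantities and their means are also Lipschitz in $(\mathbf c,\mathbf c',\theta)$ on the event $\max_l\|\boldsymbol\zeta_l\|\le2$. At every fixed resolution, the parameter set has a net of size $e^{o(n)}$. A union bound gives (19) and (20). Polarization and Gaussian integration by parts give (21). By uniformity, all three apply to the random $\mathbf c,\theta$ of the lemma, which are bounded w.h.p.

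*The inner products.* Take $\varphi=g_{\rm out}^{[v]}$ with $v>0$ in (21), and $\psi=\varphi'$ in (20). Since $\mathbf w=\mathbf p+o(1)$, the right side of (21) is $\theta_l\,\mathbb E\varphi'(P,Y)+o(1)$. As $v\to0$, $\varphi$ converges uniformly to $g_{\rm out}$, and
$$
\mathbb E\varphi'(P,Y)=\frac{\mathbb E[N'\varphi(P,Y)]}{\sqrt\beta\sigma}\to\mathbb Eg_{\rm out}'(P,Y)=-\frac1{\tau_r}.
$$
This proves the first assertion.

*The distance.* Let $\mathbf c'$ be the projection of $\mathbf s$ on $\mathcal C$. By (19),
$$
\operatorname{dist}(\mathbf s,\mathcal C)^2\ge\frac1m\sum_i\operatorname{var}_N\,g_{\rm out}(c_i+|\theta|N,y_i)-o(1).\tag{22}
$$
Apply (20) to trigonometric functions. Let $a$ be the frequency of the last coordinate. The empirical characteristic function of $(\mathbf z,\mathbf y,\mathbf c)$, multiplied by $e^{-|\theta|^2a^2/2}$, converges in probability to that of $(Z,Y,P)$.

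From any subsequence, extract one on which the $o(1)$ terms vanish almost surely, for all rational frequencies. Fix an outcome, and take any further subsequence on which $|\theta|^2\to\beta d$, where $d\le\sigma^2$. The empirical laws of $(\mathbf z,\mathbf y,\mathbf c)$ are tight. Their characteristic functions identify the limit as the law of
$$
\big(Z,\ Y,\ \kappa Z+\sqrt{\beta(\sigma^2-d)}\,N\big),
$$
which is that of $(Z,Y,P_0)$.

The variance in (22) is bounded and continuous in $(c_i,y_i)$, and uniformly Lipschitz in $|\theta|$. Its average therefore converges to $M_{\rm out}(d)/\tau_r^2$. This proves the second assertion. ∎

**Lemma 6.** Consider a stage $(\mathcal F,\mathcal U,\mathcal V)$ of an informed method. Let $\mathcal U'\subset\mathbb R^n$ and $\mathcal V'\subset\mathbb R^m$ be $\mathcal F$-measurable subspaces of dimension $o(n)$. For every fixed $k\ge0$, the iterates (15) satisfy
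$$
\begin{aligned}
\tau_r^2\operatorname{dist}(\mathbf s^k,\mathcal V')^2&\ge M_{\rm out}\big(\operatorname{dist}(\mathbf x^k,\mathcal U)^2\big)-o(1),\\
\operatorname{dist}(\mathbf x^{k+1},\mathcal U')^2&\ge M_{\rm in}\big(\tau_r^2\operatorname{dist}(\mathbf s^k,\mathcal V)^2\big)-o(1).
\end{aligned}\tag{23}
$$

*Proof.* Add $\boldsymbol\gamma_0$ to $\mathcal F$. Then run (15), treating its products as the further queries in Lemma 2. Set
$$
\mathcal C_{\rm out}=\mathcal V+\mathcal V'+\operatorname{range}(\mathbf B),\qquad
\mathcal C_{\rm in}=\mathcal U+\mathcal U'+\operatorname{range}(\mathbf B^T).
$$
We show by induction that, for some $\mathbf c^k\in\mathcal C_{\rm out}$ and $\widetilde{\mathbf c}^k\in\mathcal C_{\rm in}$,
$$
\begin{aligned}
\mathbf p^k&=\mathbf c^k+\sqrt\beta\sum_l\langle\mathbf u_l,\mathbf x^k\rangle\boldsymbol\zeta_l+o(1),\\
\mathbf r^k&=\widetilde{\mathbf c}^k+\tau_r\sum_l\langle\mathbf v_l,\mathbf s^k\rangle\boldsymbol\gamma_l+o(1).
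\end{aligned}\tag{24}
$$
The squared coefficients in these two lines sum to $\beta\operatorname{dist}(\mathbf x^k,\mathcal U)^2$ and $\tau_r^2\operatorname{dist}(\mathbf s^k,\mathcal V)^2$. By (16), and since $\mathbf x\in\mathcal U$, the sums are at most $\beta\sigma^2+o(1)$ and $\xi+o(1)$. So Lemma 5 applies whenever a line of (24) holds.

The first line holds for $k=0$ by (11), because $\langle\boldsymbol\gamma_l,\mathbf x^0\rangle=o(1)$. If it holds for some $k$, Lemma 5 gives
$$
\langle\boldsymbol\zeta_l,\mathbf s^k\rangle=-\sqrt\beta\langle\mathbf u_l,\mathbf x^k\rangle/\tau_r+o(1).
$$
Substituting in (11) gives the second line, with $\widetilde{\mathbf c}^k=\Pi_{\mathcal U}\mathbf x^k+\tau_r\mathbf B^T\mathbf s^k$. Lemma 5 now gives
$$
\beta\langle\boldsymbol\gamma_l,\mathbf x^{k+1}\rangle=\tau_p\langle\mathbf v_l,\mathbf s^k\rangle+o(1).
$$
Substituting in (11) gives the first line for $k+1$, with $\mathbf c^{k+1}=\mathbf{Bx}^{k+1}-\tau_p\Pi_{\mathcal V}\mathbf s^k$.

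This proves (24). The distance bounds of Lemma 5 then give (23). ∎

*Proof of Theorem 1.* We may assume that the method is informed. Let $\mathcal U_j,\mathcal V_j$ be its spans after $j$ iterations, with $\mathcal U_0=\operatorname{span}(\mathbf x)$ and $\mathcal V_0=\{0\}$. Put $\mathcal U_{t+1}=\mathcal U_t+\operatorname{span}(\widehat{\mathbf x})$. Then $\mathcal U_{j+1}$ is determined at the stage $(\mathcal U_j,\mathcal V_j)$, and $\mathcal V_{j+1}$ at the stage $(\mathcal U_{j+1},\mathcal V_j)$.

We claim that, for $0\le j\le t$ and every fixed $k\ge j+1$,
$$
\operatorname{dist}(\mathbf x^k,\mathcal U_{j+1})^2\ge e_j-o(1).
$$
For $j=0$ this is the second inequality in (23), since $\tau_r^2\|\mathbf s^{k-1}\|^2\to\xi$. Suppose it holds for some $j<t$. The first inequality, at the stage $(\mathcal U_{j+1},\mathcal V_j)$, gives
$$
\tau_r^2\operatorname{dist}(\mathbf s^k,\mathcal V_{j+1})^2\ge v_j-o(1).
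$$
The second, at the stage $(\mathcal U_{j+1},\mathcal V_{j+1})$, gives the claim for $j+1$ and $k+1$.

Thus $\|\widehat{\mathbf x}-\mathbf x^k\|\ge\sqrt{e_t}-o(1)$ for every fixed $k>t$. By (18),
$$
\|\widehat{\mathbf x}-\mathbf x^*\|\ge\sqrt{e_t}-\|X^k-X^*\|-o(1).
$$
Letting $k\to\infty$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

In the limit model, put
$$
P^*=W_{\rm out}X^*,\qquad S^*=g_{\rm out}(P^*,Y),\qquad R^*=\alpha X+\tau_rW_{\rm in}S^*,
$$
so that $X^*=g_{\rm in}(R^*,Q)$. Write $\widehat X(t),P(t),S(t),R(t)$ for the limits of the vectors in Algorithm 1. We prove by induction that
$$
X^*-\widehat X(t)\perp\{X,\widehat X(t)\},\qquad
\|X^*-\widehat X(t)\|^2=e_t,\qquad
P(t)=W_{\rm out}\widehat X(t).\tag{25}
$$
This holds at $t=0$, since $\widehat X(0)=\mathbb E[X^*\mid X,Q]$ and $W_{\rm in}^*\widehat X(0)=0$.

Assume (25). Then $P^*-P(t)$ is $\mathcal N(0,\beta e_t)$ and independent of $(Z,Y,P(t))$. Therefore
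$$
S(t)=\mathbb E[S^*\mid Z,Y,P(t)],\qquad\tau_r^2\|S^*-S(t)\|^2=v_t.
$$
The same independence shows that smoothing preserves the mean derivative of $g_{\rm out}$ and the inner product with $Z$. By (13), $R(t)=\alpha X+\tau_rW_{\rm in}S(t)$.

Since $S^*-S(t)\perp S(t)$, the difference $R^*-R(t)$ is $\mathcal N(0,v_t)$ and independent of $(X,Q,R(t))$. Hence
$$
\widehat X(t+1)=\mathbb E[X^*\mid X,Q,R(t)],
$$
and its squared error is $M_{\rm in}(v_t)=e_{t+1}$. The mean derivative is again preserved, so (14) gives the last part of (25). The theorem follows from (18). ∎

## Appendix F: Proof of Theorem 3

Let $\mathcal A\subset H_{\rm in}$ be the linear space of limits of input vectors of programs that use only $\mathbf A,\mathbf q,\mathbf y$. Its elements can be computed by uninformed methods.

If $U\in\mathcal A$, then by (12), $W_{\rm out}U$ equals $\mathsf AU$ minus a deterministic linear combination of variables already computed. Thus $TU\in\mathcal A$, at the cost of one iteration.

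*Step 1: $X^*$ lies in the closure of $\mathcal A$.* Fix $\varepsilon$, and take $\delta$ and a large $k$ from Lemma 4. Replace $f$ and $\ell$ by their Moreau envelopes with parameter $h>0$, and add $h\|\mathbf u\|^2$ to $J$. By A2, the objective changes by $O(h)$ on bounded sets, w.h.p. For small $h$, Lemma 4 and convexity therefore place the new minimizer within $\varepsilon$ of $\mathbf x^k$.

The new objective is smooth and strongly convex, with a condition number bounded independently of $n$ w.h.p. Gradient descent from zero gets within $\varepsilon$ of its minimizer in a number of steps independent of $n$. The derivatives of the envelopes are admissible, so this is a program. Its limit $U\in\mathcal A$ satisfies $\|U-X^k\|\le2\varepsilon$, which proves the assertion.

*Step 2: It suffices to reach $Ce_t$.* We will find a constant $C$ and a fixed starting point in $\mathcal A$ from which $t$ further iterations give squared error at most $Ce_t$. Since $e_t\le\lambda^je_{t-j}$ and $\lambda<1$, both $C$ and the cost of the starting point can be absorbed into $t_0$. Equation (18) then proves the theorem.

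Let $\widetilde X$ be the projection of $X$ on the closure of $\mathcal A$. On that closure, $\langle U,X\rangle=\langle U,\widetilde X\rangle$. There are two cases.

*Step 3: $\widetilde X$ and $X^*$ are linearly independent.* Choose $U_1,U_2\in\mathcal A$ close to $\widetilde X,X^*$, respectively. For $U=U_0+c_1U_1+c_2U_2$, consider the equations
$$
\langle U,\widetilde X\rangle=\kappa\rho,\qquad\|U\|^2=\|X^*\|^2.
$$
They hold at $U_0=X^*$, $c_1=c_2=0$. Up to scaling one row, their Jacobian in $(c_1,c_2)$ is close to the invertible Gram matrix of $(\widetilde X,X^*)$.

By Step 1 and the implicit function theorem, $\mathcal A\cap\mathcal M$ contains points arbitrarily close to $X^*$. Choose one with $\|U-X^*\|^2\le2e_0$. By (17),
$$
\|T^tU-X^*\|^2\le2e_t.
$$

*Step 4: $\widetilde X=cX^*$ for some $c$.* Let $U\in\mathcal A$ have $\|U\|=\|X^*\|$ and a small error $\epsilon=\|U-X^*\|$. Then
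$$
\langle U-X^*,X\rangle=c\langle U-X^*,X^*\rangle=-c\epsilon^2/2.
$$
Correct the component of $U$ along $X$, and rescale the orthogonal component to norm $\sigma$. Since $\sigma>0$, this gives $U'\in\mathcal M$ with $\|U'-U\|=O(\epsilon^2)$.

Let $U^+\in\mathcal A$ be $TU$ rescaled to norm $\|X^*\|$. Since $T$ is Lipschitz and $TU'\in\mathcal M$, we have $\|U^+-TU'\|=O(\epsilon^2)$.

Put $\Psi(\epsilon)=\sqrt{2\Phi(\epsilon^2/2)}$. By Lemma 1, $\Psi$ is nondecreasing, $\Psi(\epsilon)\le\sqrt\lambda\,\epsilon$, and $\Psi(\epsilon)\sim\sqrt\lambda\,\epsilon$ near zero. Concavity of $\Phi$ also gives $\Psi(a\epsilon)\le a\Psi(\epsilon)$ for $a\ge1$. Applying (17) to $U'$ and $X^*$ yields
$$
\|U^+-X^*\|\le(1+C_1\epsilon)\Psi(\epsilon).
$$

By Step 1, we can start this iteration with an arbitrarily small error $\epsilon_0$, and in particular with $\epsilon_0^2\le2e_0$. Since $\lambda<1$, the errors $\epsilon_t$ then decay geometrically, so $C_2=\prod_t(1+C_1\epsilon_t)$ is finite. Induction gives $\epsilon_t\le C_2\Psi^t(\epsilon_0)$, and hence $\epsilon_t^2\le2C_2^2e_t$. ∎
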